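# Time Reversal of SDEs with Lévy Processes by a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lévy-Itō Model of Yoon, Park, Kim and Lim rests on a time-reversal formula for stochastic differential equations (SDEs) driven by Brownian motion and α-stable Lévy motion. As printed, that theorem is false, because the backward jump noise is not α-stable. In this paper, we give an explicit counterexample and a short proof of the corrected theorem. The correction keeps the printed drift and Brownian term, in every dimension and for all $1<\alpha<2$, and changes only the intensity of the backward jumps. The proof freezes the noise, so that the SDE becomes an ordinary differential equation. One change of variables then gives the law of the whole reversed path. No generator, Fokker-Planck equation or earlier reversal theorem is used.

## 1 Introduction

Score-based generative models [18] produce samples by running a noising SDE backward, following Anderson's formula [1]. Yoon et al. [19, Theorem 2.1] state an extension to α-stable noise, in which the reverse SDE has a fractional score in its drift and is again driven by an α-stable motion. **This statement is false, so we cannot prove it as printed.** We prove it with the law of the backward jump noise corrected, and show that a correction is necessary whenever jumps are present.

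The need for a correction is known. The true reversed jump kernel is due to Conforti and Léonard [5], and Qi et al. [16] stress that it is not that of a Lévy process. The conclusion of [19] itself calls the formula approximate, and the later version [20], for isotropic noise, adds a finite-variation term. Popov et al. [14] construct stable-driven SDEs that reproduce the one-time marginals. Our contribution is the proof.

Existing derivations go through generators. The argument in [19] imports the reversal theorem of [5], which relies on the integration by parts formula of [4]. It then passes to a space-time process [2], converts a martingale problem into an SDE [11], and evaluates Gamma-function integrals. Ren et al. [17] obtain the backward generator in a Feller framework under regularity assumptions on the densities. Qi et al. [16] obtain it for positive densities that are assumed smooth and integrable enough to integrate by parts. We reach the SDE directly, from four short lemmas and textbook stochastic calculus. We assume no positivity, decay, entropy bound, time derivative or second derivative of the density. The simplification exploits the additive noise of [19], and does not cover the state-dependent forward kernels allowed in [5, 17].

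The ingredients are classical. Weighting an inverse flow by its Jacobian is Kunita's construction of dual processes [10]. Applying Girsanov's theorem in reverse time goes back to Föllmer [6]. Reversing the noise in a filtration enlarged by the terminal state is the approach of Pardoux [13] and of Jacod and Protter [8]. The density we obtain is a pathwise form of the Doob transform emphasized in [17]. We are not aware of an earlier proof of the formula that combines them in this way.

## 2 Time Reversal with Lévy Processes

### 2.1 Background

**α-stable Lévy motion** Fix $1<\alpha<2$. Let $L$ be the $d$-dimensional α-stable Lévy motion with independent components, and let $\nu$ be its Lévy measure. Then $\mathbb E e^{ik\cdot L_t}=e^{-t\psi(k)}$, where

$$\psi(k)=\sum_{j=1}^d|k_j|^\alpha=\int(1-\cos k\cdot y)\,\nu(dy).\tag{1}$$

The measure $\nu$ is symmetric and satisfies

$$\int (|y|\wedge|y|^2)\,\nu(dy)<\infty,\qquad \int g(\sigma y)\,\nu(dy)=\sigma^\alpha\int g(y)\,\nu(dy)\quad(\sigma>0).\tag{2}$$

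**Fractional score** Write $\mathcal Ff(k)=\int e^{-ik\cdot x}f(x)\,dx$. The operator $\partial_{|x|}^{\alpha-2}\nabla$ of [19] is the Fourier multiplier $(ik_j|k_j|^{\alpha-2})_{j\le d}=i\nabla\psi(k)/\alpha$. For a $C^1$ probability density $p_t$, the fractional score is

$$S_t(x)=\frac{\partial_{|x|}^{\alpha-2}\nabla p_t(x)}{p_t(x)}.\tag{3}$$

Lemma A.4 shows that the numerator is a locally integrable function.

### 2.2 Time-Reversal Formula

Let $B$ be a $d$-dimensional Brownian motion, and consider

$$dX_t=b(t,X_t)\,dt+\sigma_B(t)\,dB_t+\sigma_L(t)\,dL_t,\qquad t\in[0,1],\tag{4}$$

with $X_0,B,L$ independent. The smoothness conditions in [19] are left unspecified. We use the following, which impose no growth or moment bound.

- **(H1)** The functions $b,\nabla_xb,\sigma_B,\sigma_L$ are continuous, $\sigma_L\ge0$, and $X$ is a càdlàg solution on $[0,1]$.
- **(H2)** For $t\in(0,1]$, $X_t$ has a density $p_t$, and $p_t(x)$ and $\nabla p_t(x)$ are continuous in $(t,x)$.

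They hold for the Lévy-Itō Model with any data distribution (Lemma C.1).

Fix $U<1$. For $u\in[0,U]$, define the reversed process and the reversed noise by

$$Y_u=X_{(1-u)-},\qquad \hat B_u=B_{1-u}-B_1,\qquad \hat L_u=L_{(1-u)-}-L_{1-}.$$

Let $(\mathcal G_u)$ be the usual augmentation of the filtration generated by $Y_0,\hat B,\hat L$.

**Theorem 2.1** (Corrected time-reversal formula)**.** Assume (H1) and (H2), and write $t=1-u$. Relative to $(\mathcal G_u)$, there are a Brownian motion $\bar B$ and a purely discontinuous local martingale $\bar L$ such that

$$dY_u=-\Big(b(t,Y_u)-\sigma_B^2(t)\nabla\log p_t(Y_u)-\alpha\,\sigma_L^\alpha(t)S_t(Y_u)\Big)du+\sigma_B(t)\,d\bar B_u+\sigma_L(t)\,d\bar L_u.\tag{5}$$

The jump measure of $\bar L$ has compensator $r_u(y)\,\nu(dy)\,du$, where

$$r_u(y)=\frac{p_t(Y_{u-}+\sigma_L(t)y)}{p_t(Y_{u-})}.\tag{6}$$

See Appendix A for the proof. Since $dt=-du$, equation (5) is formula (2) of [19]. The only change is (6), where [19] has $r\equiv1$. The construction does not depend on $U$, so (5) holds on $[0,1)$, and $Y_u\to X_0$ as $u\uparrow1$.

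One can keep a true stable driver by adding a term, as in [20].

**Corollary 2.2.** On an extension of the filtered probability space, $\bar L=L^*+R$, where $L^*$ is an α-stable Lévy motion and $R$ is a local martingale of finite variation.

The proof is in Appendix B. Both proofs apply unchanged to isotropic noise, with $\psi(k)=|k|^\alpha$ and the multiplier $i\nabla\psi/\alpha$ in (3).

## 3 Counterexample

We test the printed formula on the stationary Lévy-Itō Model in dimension one:

$$dX_t=-\tfrac1\alpha X_t\,dt+dL_t,\qquad \mathbb Ee^{ikX_0}=e^{-|k|^\alpha}.\tag{7}$$

We use the identity $\mathbb E\exp(ik\int h\,dL)=\exp(-|k|^\alpha\int|h|^\alpha ds)$ for continuous deterministic $h$. It shows that every $X_t$ has the density $\varphi$ with $\mathcal F\varphi=e^{-|k|^\alpha}$. Since

$$ik|k|^{\alpha-2}e^{-|k|^\alpha}=-\frac i\alpha\frac{d}{dk}e^{-|k|^\alpha}=-\frac1\alpha\mathcal F[x\varphi](k),$$

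the fractional score is $S_t(x)=-x/\alpha$.

Now drive (5) by an α-stable motion $L'$ independent of $Y'_0\sim\varphi$, and allow any constant $c$ in place of the factor $\alpha$ before $S_t$. The equation becomes $dY'_u=-\frac{c-1}{\alpha}Y'_u\,du+dL'_u$. The same identity gives $\mathbb Ee^{ikY'_u}=e^{-g(u)|k|^\alpha}$, with

$$g(u)=e^{-(c-1)u}+\int_0^ue^{-(c-1)v}dv=1+(2-c)\int_0^ue^{-(c-1)v}dv.$$

The reversed process has $g\equiv1$. Thus the printed choice $c=\alpha$ gives the wrong marginal at every $u>0$. Only $c=2$ gives the right marginals, in agreement with [14]. For the law of the path, no choice of drift works.

**Proposition 3.1.**

(a) Assume (H1) and (H2), and that $\sigma_L\not\equiv0$ on $[1-U,1]$, with $U>0$. Replace the drift in (5) by any drift, and $\bar L$ by an α-stable motion relative to a filtration to which the solution is adapted. Then no solution has the law of $Y$.

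(b) For (7), $Y$ does not satisfy (5) with any process $\bar L$ that has the law of $L$, even if $\bar L$ may depend on $Y_0$.

See Appendix C for the proof. The error in [19] is its equation (33), which sets the density ratio equal to one because there are only countably many jumps. The jump measure is concentrated on exactly those times, so they cannot be discarded.

## 4 Conclusion

For additive noise, time reversal reduces to a change of variables in $\mathbb R^d$. The gradient of the resulting density gives the Brownian score, and its jumps give the backward jump intensity. The fractional drift of [19] is the mean displacement caused by this change of intensity, and its factor $\alpha$ comes from differentiating $|k|^\alpha$.

## Appendix

We begin with the idea of the proof. Put $q_u=p_{1-u}$, and let $\hat b,\hat\sigma_B,\hat\sigma_L$ denote the coefficients at time $1-u$. The pair $(\hat B,\hat L)$, which we call *the noise*, has the law of $(B,L)$, because the increments are independent, stationary and symmetric. Reading (4) from right to left gives

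$$Y_u=Y_0-\int_0^u\hat b(v,Y_v)\,dv+Z_u,\qquad Z_u=\int_0^u\hat\sigma_B\,d\hat B+\int_0^u\hat\sigma_L\,d\hat L.\tag{8}$$

Indeed, the integrals reverse in this way for deterministic step functions, and hence for continuous ones by uniform approximation.

So $Y$ already solves a simple equation. The only difficulty is that $Y_0$ depends on the noise. However, $Y_u$ is independent of the noise up to time $u$, and the change of variables $Y_0\mapsto Y_u$ computes the dependence exactly.

We use three groups of textbook facts, none of which concerns time reversal.

**(F1) Flows** [3, Chapter 2]. Let $g(u,x)$ be measurable in $u$ and $C^1$ in $x$, with $g$ and $\nabla_xg$ locally bounded. The equation $\dot V=g(u,V)$, $V_0=x$, has a unique maximal solution, which can end early only by tending to infinity. The map $x\mapsto V_u$ is injective and $C^1$ on its open domain. By Liouville's formula, its Jacobian determinant is $\exp\int_0^u\operatorname{div}g(v,V_v)\,dv$.

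**(F2) Change of measure** [9, Sections I.3 and III.3]. Let $P\ll Q$ have density martingale $D$ on $[0,U]$.

- We have $\inf_uD_u>0$ $P$-a.s., and $\mathbb E_PA_U=\mathbb E_Q\int_0^U D\,dA$ for adapted increasing $A$ with $A_0=0$.
- Semimartingales, brackets and stochastic integrals under $Q$ remain such under $P$.
- If $W$ is a $Q$-Brownian motion, then $W-\int d[D,W]/D_-$ is a $P$-Brownian motion (Girsanov).

**(F3) Jump measures** [9, Sections II.1, II.2 and II.4]. Let a jump measure have compensator $n_u(dy)\,du$, and let $G$ be predictable with $\iint(|G|\wedge|G|^2)\,n_u(dy)\,du<\infty$ a.s.

- The compensated integral of $G$ is a purely discontinuous local martingale, and is the limit in probability of those of $G\mathbf 1_{|G|>\varepsilon}$. It has finite variation if $\iint|G|\,n_u(dy)\,du<\infty$ a.s.
- If $n$ is deterministic, the jump measure is Poisson.
- A symmetric stable motion is the limit in probability, as $\varepsilon\to0$, of the sum of its jumps of size greater than $\varepsilon$.

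## A Proof of the Time-Reversal Formula

### A.1 The law of the reversed path

We work on the canonical space of $(Y_0,\hat B,\hat L)$ over $[0,U]$. Let $P$ be the true law. Let $Q$ be the law under which the noise has the same distribution, while $Y_0$ is independent of it and has the standard Gaussian density $\rho$.

For a fixed noise path, (8) is an ordinary differential equation for $Y-Z$. By (F1), it has a maximal solution $Y_u=\Phi_u(Y_0)$, defined for $u<\zeta$. We put $\zeta=\infty$ if there is no explosion on $[0,U]$, which is the case $P$-a.s. Set

$$J_u=\exp\Big(-\int_0^u\operatorname{div}\hat b(v,Y_v)\,dv\Big).$$

**Lemma A.1** (Change of variables)**.** We have $P\ll Q$, with density martingale

$$D_u=\mathbf 1_{u<\zeta}\,\frac{q_u(Y_u)\,J_u}{\rho(Y_0)}.\tag{9}$$

*Proof.* Fix $u$ and condition on the noise up to time $u$. Under $P$, the variable $Y_u=X_{(1-u)-}$ is a function of $X_0$ and the increments of $(B,L)$ before time $1-u$. It is therefore independent of the conditioning, and its conditional density is $q_u$.

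By (F1), $\Phi_u$ is an injective $C^1$ map on the open set $O=\{x:\zeta(x)>u\}$, with Jacobian determinant $J_u$. Since $Y_0\in O$ $P$-a.s., every Borel set $A$ satisfies

$$P(Y_0\in A\mid\text{noise up to }u)=\int_{\Phi_u(A\cap O)}q_u(z)\,dz=\int_{A\cap O}q_u(\Phi_u(x))\,J_u(x)\,dx.$$

Under $Q$ the same conditional probability is $\int_A\rho$, and the noise has the same law. Hence $D_u$ is the density of $P$ with respect to $Q$ on $\sigma(Y_0,\hat B_v,\hat L_v:v\le u)$. Thus $D$ is a $Q$-martingale. It is right-continuous, so it remains a martingale after the usual augmentation. □

By (F2), it follows that $P$-a.s. both $q_u(Y_u)$ and $q_u(Y_{u-})$ are bounded away from zero on $[0,U]$.

### A.2 The backward noise

Let $N(du,dy)$ be the jump measure of $\hat L$. Under $Q$, its compensator is $\nu(dy)\,du$ and $\hat B$ is a Brownian motion.

**Lemma A.2.** Under $P$, the compensator of $N$ is $r_u(y)\,\nu(dy)\,du$.

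*Proof.* Let $D_u(y)$ be the expression (9) with $q_u(Y_u)$ replaced by $q_u(Y_{u-}+\hat\sigma_L(u)y)$. It is predictable, because $\{u<\zeta\}=\bigcup_n\{u\le\tau_n\}$ for $\tau_n=\inf\{u:|Y_u|>n\}$. At each atom $(u,y)$ of $N$, we have $D_u=D_u(y)$.

Let $H\ge0$ be predictable. We may assume that $H$ vanishes where $D_{u-}=0$, since $P$-a.s. this never occurs. Then

$$\begin{aligned}
\mathbb E_P\int H\,dN&=\mathbb E_Q\int D_u(y)H\,dN=\mathbb E_Q\iint D_u(y)H\,\nu(dy)\,du\\
&=\mathbb E_Q\iint D_u\,r_u(y)H\,\nu(dy)\,du=\mathbb E_P\iint r_u(y)H\,\nu(dy)\,du.
\end{aligned}$$

The first and last equalities are (F2), and the second uses the $Q$-compensator. The third holds because $D_u(y)=D_ur_u(y)$ whenever $D_{u-}>0$ and $u$ is neither $\zeta$ nor a jump time. These exceptional times are null for $du$. □

**Lemma A.3.** The following process is a $P$-Brownian motion:

$$\bar B_u=\hat B_u-\int_0^u\hat\sigma_B(v)\nabla\log q_v(Y_v)\,dv.\tag{10}$$

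*Proof.* Under $P$, both $Y$ and $q_u(Y_u)=\rho(Y_0)D_u/J_u$ are semimartingales. By (8), $d[Y^i,\hat B^j]=\delta_{ij}\hat\sigma_B\,du$. Since $J$ is continuous and of finite variation, the chain rule for brackets gives

$$\frac{d[D,\hat B]_u}{D_{u-}}=\frac{d[q(Y),\hat B]_u}{q_u(Y_{u-})}=\hat\sigma_B(u)\frac{\nabla q_u(Y_{u-})}{q_u(Y_{u-})}\,du.$$

For $q\in C^{1,2}$ this chain rule follows from Itô's formula. Lemma B.1 proves it under (H2) alone. Now apply Girsanov's theorem. □

### A.3 The fractional drift

**Lemma A.4.** For every probability density $f\in C^1(\mathbb R^d)$,

$$\int y\,\big(f(x+y)-f(x)\big)\,\nu(dy)=\alpha\,\partial_{|x|}^{\alpha-2}\nabla f(x)\quad\text{for a.e. }x.\tag{11}$$

*Proof.* Let $I_\varepsilon(x)$ be the integral restricted to $|y|>\varepsilon$. By (2), $I_\varepsilon\in L^1$. Since $f$ is locally Lipschitz, the omitted part converges absolutely and tends to zero locally uniformly. By symmetry of $\nu$,

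$$\mathcal FI_\varepsilon(k)=i\,\mathcal Ff(k)\int_{|y|>\varepsilon}y\sin(k\cdot y)\,\nu(dy)\longrightarrow i\,\nabla\psi(k)\,\mathcal Ff(k).$$

The limit is identified by differentiating (1) under the integral, which (2) justifies. The convergence is dominated by $C(1+|k|)$, so it holds for tempered distributions. The limit is the Fourier transform of the right side of (11). □

We use the version of $S_t(x)$ given by (11), which is jointly measurable.

*Proof of Theorem 2.1.* We first check that

$$\int_0^U\!\!\int|y|\,|r_u(y)-1|\,\nu(dy)\,du<\infty\qquad P\text{-a.s.}\tag{12}$$

The path of $Y$ is bounded, $\nabla q$ is locally bounded, and $q_u(Y_{u-})$ is bounded away from zero. Hence $|r_u(y)-1|\le C(\omega)|y|$ for $|y|\le1$. For $|y|>1$, we use

$$\mathbb E_P\,r_u(y)\le\int q_u(x+\hat\sigma_L(u)y)\,dx=1.$$

Together with (2), these two bounds give (12).

By (2), (12), Lemma A.2 and (F3),

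$$\bar L_u=\int_0^u\!\!\int y\,\big(N(dv,dy)-r_v(y)\,\nu(dy)\,dv\big)$$

is a purely discontinuous local martingale with jump measure $N$. Since $\int_{|y|>\varepsilon}y\,\nu(dy)=0$, its truncation to $|y|>\varepsilon$ equals

$$\int_0^u\!\!\int_{|y|>\varepsilon}y\,N(dv,dy)-\int_0^u\!\!\int_{|y|>\varepsilon}y\,\big(r_v(y)-1\big)\,\nu(dy)\,dv.$$

As $\varepsilon\to0$, the first term tends to $\hat L_u$ by (F3), and the second converges by (12). The scaling in (2) and Lemma A.4 identify its limit:

$$\bar L_u=\hat L_u-\alpha\int_0^u\hat\sigma_L^{\alpha-1}(v)\,S_{1-v}(Y_v)\,dv.\tag{13}$$

The null set in (11) is harmless because $Y_v$ has a density. At times when $\hat\sigma_L(v)=0$, both integrands vanish. Substituting (10) and (13) into (8) gives (5). □

## B Chain Rule and Stable Driver

The next lemma is needed only to avoid assuming $p\in C^{1,2}$. Results of this kind are known in the theory of weak Dirichlet processes [7].

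**Lemma B.1.** Let $f(u,x)$ and $\nabla_xf(u,x)$ be continuous. Let $Y$ and $f(\cdot,Y)$ be semimartingales, and let $M$ be a real continuous semimartingale with $M_0=0$. Then

$$[f(\cdot,Y),M]_u=\int_0^u\nabla f(v,Y_{v-})\cdot d[Y,M]_v.$$

*Proof.* Let $u_j=ju/n$, and write $\Delta_j$ for the increment over $[u_j,u_{j+1}]$. The mean value theorem gives

$$\Delta_jf(\cdot,Y)=\nabla f(u_j,Y_{u_j})\cdot\Delta_jY+a_j+e_j,$$

where

$$a_j=f(u_{j+1},Y_{u_j})-f(u_j,Y_{u_j}),\qquad |e_j|\le w\big(u/n+|\Delta_jY|\big)\,|\Delta_jY|.$$

Here $w$ is a bounded modulus of continuity of $\nabla f$ on $[0,u]$ times a closed ball containing the path. Multiply by $\Delta_jM$ and sum over $j$. The left side and the first term converge in probability to the two sides of the claim, by the Riemann-sum description of brackets [15, Section II.6].

The sum $\sum_j a_j\Delta_jM$ is the stochastic integral of a simple predictable process that tends uniformly to zero. It therefore tends to zero in probability. Finally, splitting according to whether $|\Delta_jY|\le\delta$,

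$$\sum_j|e_j\Delta_jM|\le w(u/n+\delta)\Big(\sum_j|\Delta_jY|^2\sum_j|\Delta_jM|^2\Big)^{1/2}+\frac{\|w\|_\infty}{\delta}\max_j|\Delta_jM|\sum_j|\Delta_jY|^2.$$

The sums of squares are bounded in probability and $M$ is continuous. Let $n\to\infty$, and then $\delta\to0$. □

*Proof of Corollary 2.2.* We use thinning [12]. Give the atoms of $N$ independent uniform marks $\theta\in(0,1]$, and add an independent Poisson measure of intensity $du\,\nu(dy)\,d\theta$ on $\theta\in[-1,0)$. Count the resulting marked measure as part of the noise.

The variable $Y_u$ is still independent of the noise up to time $u$, so Appendix A applies with the same $D$. Atoms with $\theta<0$ do not move $Y$. The computation in Lemma A.2 therefore gives the $P$-compensator

$$\big(r_u(y)\mathbf 1_{\theta>0}+\mathbf 1_{\theta<0}\big)\,du\,\nu(dy)\,d\theta.$$

Keep the atoms in the predictable set

$$K=\{\theta>0,\ \theta\,r_u(y)\le1\}\cup\{\theta<-r_u(y)\},$$

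and forget their marks. Their compensator is $\big(\min(r,1)+(1-r)^+\big)\nu(dy)\,du=\nu(dy)\,du$. By (F3) they form a Poisson measure, so their compensated sum $L^*$ is an α-stable motion.

The difference $R=\bar L-L^*$ is the compensated integral of $G=y(\mathbf 1_{\theta>0}-\mathbf 1_K)$. The integral of $|G|$ against the compensator is exactly the quantity in (12). Hence $R$ is a local martingale of finite variation. □

## C The Lévy-Itō Model and the Printed Formula

**Lemma C.1.** Let $\beta$ be continuous on $[0,1]$ and positive on $(0,1]$. For any law of $X_0$, the equation $dX_t=-\frac{\beta(t)}\alpha X_t\,dt+\beta(t)^{1/\alpha}dL_t$ satisfies (H1) and (H2).

*Proof.* The equation is linear, so (H1) holds. Put $a(t)=\exp(-\frac1\alpha\int_0^t\beta)$ and $\gamma(t)=(1-a(t)^\alpha)^{1/\alpha}$. Solving the equation shows that $X_t$ has the law of $a(t)X_0+\gamma(t)L_1$. If $\varphi_d$ is the density of $L_1$, then

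$$p_t(x)=\gamma(t)^{-d}\,\mathbb E\,\varphi_d\Big(\frac{x-a(t)X_0}{\gamma(t)}\Big).$$

Both $\varphi_d$ and $\nabla\varphi_d$ are bounded and continuous, since $(1+|k|)e^{-\psi(k)}$ is integrable. Dominated convergence gives (H2). □

*Proof of Proposition 3.1.* (a) The jump measure of such a solution has the deterministic compensator $\hat\sigma_L^\alpha(u)\,\nu(dz)\,du$, which is then also its compensator in the solution's own filtration. By Theorem 2.1 and (2), the jump measure of $Y$ has compensator

$$\hat\sigma_L^\alpha(u)\,\frac{q_u(Y_{u-}+z)}{q_u(Y_{u-})}\,\nu(dz)\,du,$$

which is predictable in the filtration of $Y$. If the two laws agreed, these compensators would coincide. By Fubini's theorem, there would be a time $u$ and a vector $z\ne0$ with $q_u(x+z)=q_u(x)$ for a.e. $x$ in $\{q_u>0\}$. Both sides are probability densities, so they would agree a.e. on $\mathbb R^d$. This is impossible, because a probability density cannot be periodic.

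(b) Such a process $\bar L$ has the same jumps as $Y$, and hence as $\hat L$. By (F3), each of $\bar L$ and $\hat L$ is the limit of the truncated sums of these jumps, so $\bar L=\hat L$. Subtracting (8) from (5), with $S_t(x)=-x/\alpha$, gives $\int_0^uY_v\,dv=0$ for all $u$. By right-continuity $Y_0=0$ a.s., which contradicts $Y_0\sim\varphi$. □
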